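# The Guarantees of Fortified Robust Satisficing

Claude

*Autonomous unpublished manuscript*

## A Proof by One Coupling

We give a short, self-contained proof of the main theorem of Sim, Tang, Zhou, and Zhu on estimation-fortified robust satisficing, covering feasibility, both fragility guarantees, and the profile of confidence bounds. The original proof converts the models into robust optimization problems, compares those problems, and converts back. We show that the conversion is unnecessary. Once a coupling records the sample to which each outcome is matched, the theorem follows from one use of the triangle inequality for a norm. The argument needs no duality, no interchange of expectation and minimization, and no property of the Wasserstein distance beyond its definition. It also yields a sharper bound on the optimal value, which is tight, and it applies to criteria other than the expected reward. As an application, we shorten the proof of the companion theorem for two-stage linear optimization.

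*Key words*: Robust satisficing, estimation uncertainty, Wasserstein distance, coupling

*History*: January 2027.

---

## 1. Introduction

A decision based on a regression model is exposed to two errors. The residuals give only an approximation of the noise distribution, and the fitted coefficients differ from the actual ones. Both errors can be large when data are scarce, so a manager who has set a target will want to know how far each of them can push the expected reward below it.

One stream of research handles the first error by optimizing against all distributions in a Wasserstein ball (Mohajerin Esfahani and Kuhn 2018). Kannan et al. (2020) center the ball at a distribution built from regression residuals, and enlarge it to absorb the second error. Robust satisficing, due to Long et al. (2023), dispenses with the ball and minimizes the *fragility*, which is the largest target shortfall per unit of Wasserstein distance. Li et al. (2024) derive confidence intervals and generalization bounds for this model, including under distribution shift. These models are solved through reformulations that replace distributions by one worst-case point per sample. Zhang et al. (2022) give a short and general derivation of such reformulations, and show that they rest on an interchange of expectation and optimization.

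Sim et al. (2023) bring the second error into robust satisficing. Their estimation-fortified model fixes the fragility, lowers the target to a guarding target, and minimizes the sensitivity to the regression coefficients. Their Theorem 4 justifies this model: it is feasible, its solutions keep the prescribed fragility, and they obey a profile of confidence bounds. The only proof we know is theirs, and it goes through the reformulations. Our numbering and comparisons refer to their manuscript of April 2023; we have not consulted the proofs in the journal version.

In this paper, we prove that theorem directly from the definitions, with one displayed calculation. The original argument is not long, and our contribution is to remove its main ingredient. The devices we keep are familiar. Pairing the samples of two residual distributions by their index is used by Kannan et al. (2020, Lemma 3) and Sim et al. (2023, Proposition 2). Our random index is a finite instance of gluing in optimal transport (Villani 2009, Chapter 1), simple enough to verify in one sentence. The closing substitutions into the constraint follow Long et al. (2023) and Sim et al. (2023).

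**Notation.** We write $[S]=\{1,\dots,S\}$ and mark random variables with a tilde. For a Borel set $\mathcal Z\subseteq\mathbb R^N$, $\mathcal P_0(\mathcal Z)$ is the set of distributions on $\mathcal Z$ with finite mean. A *coupling* of $\mathbb P$ and $\mathbb Q$ is a random pair $(\tilde{\boldsymbol z},\tilde{\boldsymbol\xi})$ with $\tilde{\boldsymbol z}\sim\mathbb P$ and $\tilde{\boldsymbol\xi}\sim\mathbb Q$. For a fixed norm on $\mathbb R^N$, the Wasserstein distance $\Delta(\mathbb P,\mathbb Q)$ is the infimum of $\mathbb E\|\tilde{\boldsymbol z}-\tilde{\boldsymbol\xi}\|$ over all couplings.

## 2. Decision model with predicted samples

We recall the setting of Sim et al. (2023). A decision $\boldsymbol x\in\mathcal X$ earns the reward $f(\boldsymbol x,\tilde{\boldsymbol z})$. Given the current side information $\boldsymbol u$, the outcome $\tilde{\boldsymbol z}$ has an unknown distribution $\mathbb P^\star\in\mathcal P_0(\mathcal Z)$ and takes the form
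$$\tilde{\boldsymbol z}=\boldsymbol h(\boldsymbol w^\star,\boldsymbol u)+\boldsymbol H(\boldsymbol u)\tilde{\boldsymbol\epsilon}.$$
Here $\boldsymbol h$ is linear in its first argument, $\boldsymbol H(\boldsymbol u)$ is a known positive definite matrix, and $\boldsymbol w^\star\in\mathcal W\subseteq\mathbb R^M$ is unknown.

The data $(\hat{\boldsymbol u}_s,\hat{\boldsymbol v}_s)$, $s\in[S]$, provide an estimate $\hat{\boldsymbol w}\in\mathcal W$. For each coefficient vector $\boldsymbol w$, they also provide the predicted samples
$$\hat{\boldsymbol z}_s(\boldsymbol w):=\boldsymbol h(\boldsymbol w,\boldsymbol u)+\boldsymbol H(\boldsymbol u)\boldsymbol H(\hat{\boldsymbol u}_s)^{-1}\big(\hat{\boldsymbol v}_s-\boldsymbol h(\boldsymbol w,\hat{\boldsymbol u}_s)\big),\qquad s\in[S].\tag{1}$$
These points are affine in $\boldsymbol w$. They may coincide, and they may lie outside $\mathcal Z$. The distribution $\hat{\mathbb P}_{\boldsymbol w}$ gives each of them mass $1/S$, counted with multiplicity. The predict-then-optimize value is $\hat Z=\max_{\boldsymbol x\in\mathcal X}\mathbb E_{\hat{\mathbb P}_{\hat{\boldsymbol w}}}[f(\boldsymbol x,\tilde{\boldsymbol z})]$.

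DEFINITION 1 (Estimation distance metric). This is a nonzero seminorm $\Upsilon$ on $\mathbb R^M$ for which
$$\bar\theta:=\max_{\Upsilon(\boldsymbol r)=1}\ \frac1S\sum_{s\in[S]}\|\hat{\boldsymbol z}_s(\boldsymbol r)-\hat{\boldsymbol z}_s(\boldsymbol 0)\|<\infty.$$

We use the definition in the form
$$\frac1S\sum_{s\in[S]}\|\hat{\boldsymbol z}_s(\hat{\boldsymbol w})-\hat{\boldsymbol z}_s(\boldsymbol w)\|\le\bar\theta\,\Upsilon(\hat{\boldsymbol w}-\boldsymbol w)\qquad\forall\boldsymbol w\in\mathbb R^M.\tag{2}$$
This holds by scaling when $\Upsilon(\hat{\boldsymbol w}-\boldsymbol w)>0$. It extends to all $\boldsymbol w$ by continuity, since $\Upsilon$ vanishes only on a proper subspace.

## 3. Robust satisficing guarantees

The fragility of a decision for a target $t$ and a reference distribution $\mathbb Q$ is
$$\varkappa(\boldsymbol x,t,\mathbb Q):=\inf\big\{\kappa\ge0 \;\big|\; t-\mathbb E_{\mathbb P}[f(\boldsymbol x,\tilde{\boldsymbol z})]\le\kappa\Delta(\mathbb P,\mathbb Q)\ \ \forall\mathbb P\in\mathcal P_0(\mathcal Z)\big\}.$$
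For a target $\tau\le\hat Z$, the residual-based model is
$$\begin{aligned}K_\tau=\min\ &\kappa\\ \text{s.t. }&\tau-\mathbb E_{\mathbb P}[f(\boldsymbol x,\tilde{\boldsymbol z})]\le\kappa\Delta(\mathbb P,\hat{\mathbb P}_{\hat{\boldsymbol w}})\quad\forall\mathbb P\in\mathcal P_0(\mathcal Z),\\ &\boldsymbol x\in\mathcal X,\ \kappa\ge0.\end{aligned}\tag{3}$$
We keep the standing assumptions of Sim et al. (2023).

ASSUMPTION 1. *Problem (3) is solvable. For every $\boldsymbol x\in\mathcal X$, the function $f(\boldsymbol x,\cdot)$ is $\bar L$-Lipschitz on its domain, which contains $\mathcal Z$ and the points $\hat{\boldsymbol z}_s(\hat{\boldsymbol w})$.*

Solvability requires only that the minimum be attained, because feasibility is automatic (compare Sim et al. 2023, Theorem 3). Indeed, if $\boldsymbol x$ attains $\hat Z$, then every coupling of $\mathbb P$ and $\hat{\mathbb P}_{\hat{\boldsymbol w}}$ gives
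$$\tau-\mathbb E_{\mathbb P}[f(\boldsymbol x,\tilde{\boldsymbol z})]\le\mathbb E[f(\boldsymbol x,\tilde{\boldsymbol\xi})-f(\boldsymbol x,\tilde{\boldsymbol z})]\le\bar L\,\mathbb E\|\tilde{\boldsymbol z}-\tilde{\boldsymbol\xi}\|,$$
so $(\boldsymbol x,\bar L)$ is feasible.

**Guarantees of the estimation-fortified model**

For a guarding target $\underline\tau\le\tau$, the estimation-fortified model is
$$\begin{aligned}\Theta_{\tau,\underline\tau}=\inf\ &\theta\\ \text{s.t. }&\underline\tau-\mathbb E_{\mathbb P}[f(\boldsymbol x,\tilde{\boldsymbol z})]\le K_\tau\big(\Delta(\mathbb P,\hat{\mathbb P}_{\boldsymbol w})+\theta\Upsilon(\hat{\boldsymbol w}-\boldsymbol w)\big)\quad\forall\mathbb P\in\mathcal P_0(\mathcal Z),\ \boldsymbol w\in\mathcal W,\\ &\boldsymbol x\in\mathcal X,\ \theta\ge0.\end{aligned}\tag{4}$$
Let $\mathbb Q^S$ be the distribution of the data, and let $\mathbb P^S$ be the resulting distribution of $(\hat{\boldsymbol z}_s(\boldsymbol w^\star))_{s\in[S]}$. Estimates, targets, and solutions may depend on the data and, as usual, are taken to be measurable.

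THEOREM 1 (Sim et al. 2023, Theorem 4). *Let $\underline\tau\le\tau\le\hat Z$. Under Assumption 1, Problem (4) is feasible and $\Theta_{\tau,\underline\tau}\le\bar\theta$. In addition:*

*(a) Every feasible decision $\boldsymbol x$ of Problem (4) satisfies $\varkappa(\boldsymbol x,\underline\tau,\hat{\mathbb P}_{\hat{\boldsymbol w}})\le K_\tau$.*

*(b) If $\Theta_{\tau,\underline\tau}=0$, every optimal decision $\hat{\boldsymbol x}$ satisfies $\varkappa(\hat{\boldsymbol x},\underline\tau,\hat{\mathbb P}_{\boldsymbol w})\le K_\tau$ for all $\boldsymbol w\in\mathcal W$.*

*(c) If $\hat{\boldsymbol x}$ is an optimal decision for almost every data set, then for all $r\ge0$,*
$$\mathbb Q^S\Big[\underline\tau-\mathbb E_{\mathbb P^\star}[f(\hat{\boldsymbol x},\tilde{\boldsymbol z})]>K_\tau\big(r+\Theta_{\tau,\underline\tau}\Upsilon(\boldsymbol w^\star-\hat{\boldsymbol w})\big)\Big]\le\mathbb P^S\big[\Delta(\mathbb P^\star,\hat{\mathbb P}_{\boldsymbol w^\star})>r\big].\tag{5}$$

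The idea of the proof is that a coupling matches outcomes to sample *indices*. When the coefficients change from $\boldsymbol w$ to $\hat{\boldsymbol w}$, the samples move, but the same matching can be reused. By (2), its cost rises by at most $\bar\theta\Upsilon(\hat{\boldsymbol w}-\boldsymbol w)$, which is exactly the allowance in Problem (4) at $\theta=\bar\theta$.

The original statement of (c) assumes independent samples, and residuals that are independent of the side information. These assumptions are needed only to estimate the right side of (5), so we omit them.

Our restriction to finite means loses nothing. A distribution without a finite mean is at infinite distance from every $\hat{\mathbb P}_{\boldsymbol w}$, so its constraint is void when the multiplier of $\Delta$ is positive. When the multiplier is zero, the point masses already force the reward to meet the target throughout $\mathcal Z$. If $\mathbb P^\star$ has no finite mean, the right side of (5) equals one.

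**Comparison with the proof by reformulation**

Sim et al. (2023) write each model in two forms and phrase solvability in terms of the second, namely their Problems (11) and (16). They rely on the following known equivalence (see, *e.g.*, Long et al. 2023, Zhang et al. 2022).

PROPOSITION 1. *For $\boldsymbol x\in\mathcal X$, $\boldsymbol w\in\mathcal W$, $t\in\mathbb R$, and $\kappa\ge0$, the inequality $t-\mathbb E_{\mathbb P}[f(\boldsymbol x,\tilde{\boldsymbol z})]\le\kappa\Delta(\mathbb P,\hat{\mathbb P}_{\boldsymbol w})$ holds for all $\mathbb P\in\mathcal P_0(\mathcal Z)$ if and only if*
$$t\le\frac1S\sum_{s\in[S]}\big(f(\boldsymbol x,\boldsymbol z_s)+\kappa\|\boldsymbol z_s-\hat{\boldsymbol z}_s(\boldsymbol w)\|\big)\qquad\forall\boldsymbol z_1,\dots,\boldsymbol z_S\in\mathcal Z.$$

The choice $(t,\boldsymbol w)=(\tau,\hat{\boldsymbol w})$ turns Problem (3) into their Problem (11). The choice $t=\underline\tau-K_\tau\theta\Upsilon(\hat{\boldsymbol w}-\boldsymbol w)$, $\kappa=K_\tau$ turns Problem (4) into their Problem (16). We prove Proposition 1 only to confirm that Theorem 1 covers their statement. Our proof of Theorem 1 does not use it.

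The original proof uses both directions of Proposition 1. It first passes from distributions to points, and applies an inequality taken from the proof of their Proposition 2. It then returns to distributions for feasibility and for each fragility statement.

One could also assemble a proof by adapting Lemma 3 of Kannan et al. (2020). That lemma invokes the triangle inequality for $\Delta$, which is normally obtained from the gluing lemma or from Kantorovich–Rubinstein duality. Using Proposition 2 of Sim et al. (2023) in its place brings in their comparison of two optimization problems over conditional distributions. In our proof, drawing one index replaces all of these steps.

As a result, the proof never uses the fact that the criterion is an expectation. Theorem 1 remains true when $\mathbb E_{\mathbb P}[f(\boldsymbol x,\tilde{\boldsymbol z})]$ is replaced throughout by any real-valued function of $(\boldsymbol x,\mathbb P)$ for which Problem (3) is solvable. At this level of generality, the reduction to one point per sample is false.

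EXAMPLE 1. Let $S=1$ and $\mathcal Z=[-1,0]$, with predicted sample $0$ and target $0$. Take the smallest median of $\tilde z$ as the criterion. Every point mass satisfies the satisficing constraint with $\kappa=1$. However, the uniform distribution on $\{-1,0\}$ has shortfall $1$ at distance $1/2$, so it requires $\kappa\ge2$.

**Sensitivity and guarding target trade-offs**

The bound $\Theta_{\tau,\underline\tau}\le\bar\theta$ does not show what is gained by lowering the guarding target. The same calculation answers this question. Let $K_{\underline\tau}\le K_\tau$ be the infimum of Problem (3) at the target $\underline\tau$.

PROPOSITION 2. *Under the conditions of Theorem 1, if $K_\tau>0$, then*
$$\Theta_{\tau,\underline\tau}\le\bar\theta\,\frac{K_{\underline\tau}}{K_\tau}.$$

Thus a guarding target that halves the attainable fragility also halves the bound on the sensitivity. The next example shows that equality can hold for every value of the ratio.

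EXAMPLE 2. Let $\mathcal X=[0,1]$, $\mathcal Z=\mathcal W=\mathbb R$, $f(x,z)=xz$, $h(w,u)=wu$, $H=1$, and $\Upsilon=|\cdot|$. Take one observation $\hat u_1=\hat v_1=1$, with $\hat w=1$ and $u=2$. Then $\hat z_1(w)=w+1$, $\bar\theta=1$, and $\hat Z=2$.

Let $0\le\underline\tau\le\tau\le2$ with $\tau>0$. By Proposition 1, Problem (3) requires $\tau\le xz+\kappa|z-2|$ for all $z$, that is, $\tau/2\le x\le\kappa$. Hence $K_\tau=\tau/2$, and likewise $K_{\underline\tau}=\underline\tau/2$. With $a=z-w-1$ and $b=w-1$, Problem (4) requires
$$\underline\tau\le2x+(xa+K_\tau|a|)+(xb+K_\tau\theta|b|)\qquad\forall a,b\in\mathbb R,$$
that is, $\underline\tau/2\le x\le K_\tau\min\{1,\theta\}$. Therefore $\Theta_{\tau,\underline\tau}=\underline\tau/\tau=\bar\theta K_{\underline\tau}/K_\tau$.

## 4. Application: Two-stage linear optimization problem

Sim et al. (2023) also prove a counterpart of Theorem 1 for tractable approximations of the two-stage reward
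$$f(\boldsymbol x,\boldsymbol z)=\max\{\boldsymbol d^\top\boldsymbol y\mid\boldsymbol A(\boldsymbol z)\boldsymbol x+\boldsymbol B\boldsymbol y\le\boldsymbol b(\boldsymbol z)\},$$
where $\boldsymbol A$ and $\boldsymbol b$ are affine and the recourse is complete. We restate their models in a form that shortens the proof.

A *scenario* is a tuple $(\boldsymbol z_s,\phi_s)_{s\in[S]}$ with $\boldsymbol z_s\in\mathcal Z$ and $\phi_s\ge\|\boldsymbol z_s-\hat{\boldsymbol z}_s(\hat{\boldsymbol w})\|$. A *policy* consists of $\boldsymbol x\in\mathcal X$ and affine maps $\boldsymbol y_s$ that satisfy $\boldsymbol A(\boldsymbol z_s)\boldsymbol x+\boldsymbol B\boldsymbol y_s(\boldsymbol z_s,\phi_s)\le\boldsymbol b(\boldsymbol z_s)$ for all $s$ in every scenario. For a policy and a scenario, put
$$R=\frac1S\sum_{s\in[S]}\boldsymbol d^\top\boldsymbol y_s(\boldsymbol z_s,\phi_s),\qquad\Phi=\frac1S\sum_{s\in[S]}\phi_s,$$
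$$\delta(\boldsymbol w)=\frac1S\sum_{s\in[S]}\|\boldsymbol z_s-\hat{\boldsymbol z}_s(\boldsymbol w)\|,\qquad D_\theta=\inf_{\boldsymbol w\in\mathcal W}\{\delta(\boldsymbol w)+\theta\Upsilon(\hat{\boldsymbol w}-\boldsymbol w)\}.$$
Fix a positive $\bar\vartheta\ge\bar\theta$. The two approximations optimize over policies as follows:
$$\bar K_\tau=\min\{\kappa\ge0\mid\tau\le R+\kappa\Phi\text{ in every scenario}\},\tag{6}$$
$$\inf\big\{\theta\in[0,\bar\vartheta]\;\big|\;\underline\tau\le R+\bar K_\tau\max\{D_\theta,(\theta/\bar\vartheta)\Phi\}\text{ in every scenario}\big\}.\tag{7}$$
These are their Problems (18) and (20). In the latter, we have replaced the auxiliary variable $\eta$, whose coefficient is $\bar K_\tau\ge0$, by the infimum of its admissible values. With optimal recourse, the constraint of their exact Problem (19) is
$$\underline\tau\le\frac1S\sum_{s\in[S]}f(\boldsymbol x,\boldsymbol z_s)+\bar K_\tau D_\theta\qquad\forall\boldsymbol z_1,\dots,\boldsymbol z_S\in\mathcal Z.\tag{8}$$

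THEOREM 2 (Sim et al. 2023, Theorem 5). *Let $\underline\tau\le\tau$.*

*(a) Every feasible solution of Problem (7) satisfies (8).*

*(b) Every policy that is feasible in Problem (6) with $\kappa=\bar K_\tau$ is feasible in Problem (7).*

*(c) If $\underline\tau=\tau$, every policy that is feasible in Problem (7) is optimal in Problem (6).*

The condition $\kappa=\bar K_\tau$ in (b) is implicit in the original statement and is used in its proof.

## 5. Conclusion

The guarantees of estimation-fortified robust satisficing follow from reusing one coupling after the regression coefficients change. The robust optimization reformulations remain the means of solving the models, but the guarantees do not depend on them. The direct argument extends to criteria other than the expected reward, and it gives a tight bound on how the sensitivity falls with the guarding target.

## A. Proof of Results

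*Proof of Theorem 1.* Fix $\mathbb P\in\mathcal P_0(\mathcal Z)$ and $\boldsymbol w\in\mathcal W$, and let $(\tilde{\boldsymbol z},\tilde{\boldsymbol\xi})$ be any coupling of $\mathbb P$ and $\hat{\mathbb P}_{\boldsymbol w}$. Given this pair, draw $\tilde s$ uniformly from the indices $s$ with $\hat{\boldsymbol z}_s(\boldsymbol w)=\tilde{\boldsymbol\xi}$. A point shared by $m$ indices has probability $m/S$, so $\tilde s$ is uniform on $[S]$. Hence $(\tilde{\boldsymbol z},\hat{\boldsymbol z}_{\tilde s}(\hat{\boldsymbol w}))$ is a coupling of $\mathbb P$ and $\hat{\mathbb P}_{\hat{\boldsymbol w}}$.

Let $\bar{\boldsymbol x}$ be optimal in Problem (3). Its constraint and $\underline\tau\le\tau$ give the first inequality below. The triangle inequality through $\tilde{\boldsymbol\xi}=\hat{\boldsymbol z}_{\tilde s}(\boldsymbol w)$ and (2) give the second:
$$\underline\tau-\mathbb E_{\mathbb P}[f(\bar{\boldsymbol x},\tilde{\boldsymbol z})]\ \le\ K_\tau\,\mathbb E\|\tilde{\boldsymbol z}-\hat{\boldsymbol z}_{\tilde s}(\hat{\boldsymbol w})\|\ \le\ K_\tau\big(\mathbb E\|\tilde{\boldsymbol z}-\tilde{\boldsymbol\xi}\|+\bar\theta\,\Upsilon(\hat{\boldsymbol w}-\boldsymbol w)\big).\tag{9}$$
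Taking the infimum over couplings shows that $(\bar{\boldsymbol x},\bar\theta)$ is feasible in Problem (4). Thus $\Theta_{\tau,\underline\tau}\le\bar\theta$.

The other claims are instances of the constraint of Problem (4). For (a), set $\boldsymbol w=\hat{\boldsymbol w}$. For (b), set $\theta=0$. For (c), set $(\mathbb P,\boldsymbol w,\theta)=(\mathbb P^\star,\boldsymbol w^\star,\Theta_{\tau,\underline\tau})$. The constraint then rules out the event on the left of (5) whenever $\Delta(\mathbb P^\star,\hat{\mathbb P}_{\boldsymbol w^\star})\le r$, so that event is contained in the event on the right. □

*Proof of Proposition 1.* For necessity, let $\mathbb P$ give mass $1/S$ to each $\boldsymbol z_s$, and bound $\Delta(\mathbb P,\hat{\mathbb P}_{\boldsymbol w})$ by pairing $\boldsymbol z_s$ with $\hat{\boldsymbol z}_s(\boldsymbol w)$.

For sufficiency, put $m_s=\inf_{\boldsymbol z\in\mathcal Z}\{f(\boldsymbol x,\boldsymbol z)+\kappa\|\boldsymbol z-\hat{\boldsymbol z}_s(\boldsymbol w)\|\}$. The hypothesis gives $t\le\frac1S\sum_s m_s$, so each $m_s$ is finite. For any coupling of $\mathbb P$ and $\hat{\mathbb P}_{\boldsymbol w}$, with $\tilde s$ drawn as above,
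$$t\le\mathbb E[m_{\tilde s}]\le\mathbb E_{\mathbb P}[f(\boldsymbol x,\tilde{\boldsymbol z})]+\kappa\,\mathbb E\|\tilde{\boldsymbol z}-\tilde{\boldsymbol\xi}\|.$$
Now take the infimum over couplings. □

*Proof of Proposition 2.* Let $(\boldsymbol x,\kappa)$ be feasible in Problem (3) at the target $\underline\tau$, with $\kappa\le K_\tau$. The pair $(\bar{\boldsymbol x},K_\tau)$ qualifies, and the infimum of such $\kappa$ is $K_{\underline\tau}$. Calculation (9) applies with $(\boldsymbol x,\kappa)$ in place of $(\bar{\boldsymbol x},K_\tau)$. Hence, for all $\mathbb P$ and $\boldsymbol w$,
$$\begin{aligned}\underline\tau-\mathbb E_{\mathbb P}[f(\boldsymbol x,\tilde{\boldsymbol z})]&\le\kappa\big(\Delta(\mathbb P,\hat{\mathbb P}_{\boldsymbol w})+\bar\theta\,\Upsilon(\hat{\boldsymbol w}-\boldsymbol w)\big)\\&\le K_\tau\Big(\Delta(\mathbb P,\hat{\mathbb P}_{\boldsymbol w})+\frac{\bar\theta\kappa}{K_\tau}\Upsilon(\hat{\boldsymbol w}-\boldsymbol w)\Big).\end{aligned}$$
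Therefore $\Theta_{\tau,\underline\tau}\le\bar\theta\kappa/K_\tau$, and we take the infimum over $\kappa$. □

*Proof of Theorem 2.* Put $\lambda=\theta/\bar\vartheta\in[0,1]$. The triangle inequality and (2) give $\delta(\hat{\boldsymbol w})\le\delta(\boldsymbol w)+\bar\vartheta\,\Upsilon(\hat{\boldsymbol w}-\boldsymbol w)$. Multiplying by $\lambda$ and using $\lambda\delta(\boldsymbol w)\le\delta(\boldsymbol w)$ yields the first inequality in
$$\lambda\,\delta(\hat{\boldsymbol w})\le D_\theta\le\delta(\hat{\boldsymbol w})\le\Phi.$$
The second follows by choosing $\boldsymbol w=\hat{\boldsymbol w}$, and the third from the definition of a scenario.

Thus the term $\max\{D_\theta,\lambda\Phi\}$ in Problem (7) never exceeds $\Phi$. If $\underline\tau=\tau$, a feasible policy of Problem (7) is therefore feasible in Problem (6) with $\kappa=\bar K_\tau$, which proves (c). The term equals $\Phi$ at $\theta=\bar\vartheta$, which proves (b).

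For (a), take any $\boldsymbol z_1,\dots,\boldsymbol z_S\in\mathcal Z$ and set $\phi_s=\|\boldsymbol z_s-\hat{\boldsymbol z}_s(\hat{\boldsymbol w})\|$. Then $\Phi=\delta(\hat{\boldsymbol w})$, so the term equals $D_\theta$. Each $\boldsymbol y_s(\boldsymbol z_s,\phi_s)$ is a feasible recourse, so $R\le\frac1S\sum_s f(\boldsymbol x,\boldsymbol z_s)$, and (8) follows. □
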